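# A Good–Turing Law for Posterior Dependence in Partially Exchangeable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the hierarchical Dirichlet process, the posterior kernel correlation between two groups vanishes at least at the parametric rate. We determine its exact asymptotic behaviour for a general class of species sampling priors with power-law weights, when the data come from the model. The correlation is proportional to $K_n/\sqrt{n_1n_2}$, where $K_n$ is the number of distinct values and $n_1,n_2$ are the sample sizes. Up to an explicit kernel factor, the constant is a Good–Turing functional of the frequencies of frequencies, and it has the same expression for every prior in the class. No conjugacy is needed. We obtain i) the exact rate $n^{\sigma\sigma_0-1}$ for the hierarchical Pitman–Yor and normalized generalized gamma processes, which can be slower than any prescribed power of $n$; ii) the exact reduction in Bayes risk that one group gains from the other, which is also a lower bound for arbitrary species sampling priors with the same tails.

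*Keywords.* Bayesian Nonparametrics, Borrowing of Information, Good–Turing Estimator, Hierarchical Pitman–Yor Process, Kernel Correlation.

## 1 Introduction

A multilevel model ties the distributions of related groups together through a joint prior, so that each group can learn from the others. For two groups it takes the form
$$
X_{i,l}\mid \tilde P_1,\tilde P_2\overset{\text{ind.}}{\sim}\tilde P_i,\qquad (\tilde P_1,\tilde P_2)\sim Q, \tag{1}
$$
for $i=1,2$ and $l\in\mathbb N$. We write $\boldsymbol X$ for the first $n_1$ observations of group 1 and the first $n_2$ of group 2, and set $n=n_1+n_2$.

Catalano, Lavenant and Mascari (2025) asked how much of the dependence between $\tilde P_1$ and $\tilde P_2$ survives a posteriori, and how quickly it disappears. They introduced the kernel correlation $\mathrm{Corr}_k$ to make the question precise. For the hierarchical Dirichlet process (hDP) of Teh et al. (2006), they proved that it is $O((n_1n_2)^{-1/2})$ along every non-degenerate data sequence, as in a Gaussian parametric model. They left other dependent priors open.

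Many of those priors are designed to produce power-law frequencies, which the hDP cannot do. The best known is the hierarchical Pitman–Yor process (hPY) of Teh (2006):
$$
\tilde P_1,\tilde P_2\mid\tilde P_0\overset{\text{i.i.d.}}{\sim}\mathrm{PY}(\sigma,c,\tilde P_0),\qquad \tilde P_0\sim\mathrm{PY}(\sigma_0,c_0,P_0), \tag{2}
$$
with $\sigma,\sigma_0\in(0,1)$, $c>-\sigma$, $c_0>-\sigma_0$ and $P_0$ atomless. The following example, worked out in the Supplementary Material, shows that it behaves differently.

**Example 1.** Under (2), suppose that the data are non-degenerate and have no ties, and that $n_1/n$ converges in $(0,1)$. Then the posterior kernel correlation stays bounded away from zero.

The speed must therefore depend on some feature of the data. We identify this feature for data generated by the model. Let $K_n$ be the number of distinct observed values, or species. Let $f(a,b)$ be the limiting fraction of them that are seen $a$ times in group 1 and $b$ times in group 2. Our main result is
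$$
\mathrm{Corr}_k(\tilde P_1,\tilde P_2\mid\boldsymbol X)=\frac{K_n}{\sqrt{n_1n_2}}\left(\kappa\,\frac{v_k(P_0)}{\sqrt{v_k(\tilde P_1)v_k(\tilde P_2)}}+o_{\mathbb P}(1)\right),
$$
where $v_k(P)$ is the variance of the feature map under $P$ and, with $f(0,0)=\infty$,
$$
\kappa=\sum_{m\ge0}\ \sum_{a+b=m}(a+1)(b+1)\left\{f(a+1,b+1)-\frac{f(a+1,b)\,f(a,b+1)}{f(a,b)}\right\}. \tag{3}
$$
We assume a power law for the weights and a bound on their Fisher information given the latent variables shared by the groups. No explicit form of the posterior is required.

The closest earlier result is the hDP bound above, from whose proof we take the step of conditioning on the shared latent variables. Camerlenghi et al. (2019) give the posterior of (2) and the growth $n^{\sigma\sigma_0}$ of $K_n$. Franzolini et al. (2025) express the prior correlation of species sampling models through tie probabilities, and Feng and Paguyo (2026) study the hPY prior for large concentration parameters. Borrowing of strength has been quantified through contraction rates by Nguyen (2016), and through integrated risks in parametric hierarchies by Ghosh et al. (2025). To our knowledge, no rate for the posterior correlation has been published for any power-law prior.

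Our tools come from the one-sample literature. Averaging the weights of species with equal counts goes back to Good (1953); see also Orlitsky and Suresh (2015). Favaro et al. (2016) connect Good–Turing estimators with the Pitman–Yor posterior. Laws of large numbers for occupancy counts are due to Karlin (1967) and are surveyed by Gnedin et al. (2007). Berti et al. (2009) study the gap between predictive and empirical measures, which we control by integration by parts in the manner of Stein (1981).

The main difficulty is that the posterior variances have order $1/n$, whereas the covariance has the much smaller order $K_n/n^2$. A Gaussian approximation of the posterior cannot resolve it. We show that the variances come from the frequent species and the covariance from the rare ones, whose contribution can be computed by symmetry.

### Overview and Organization of the Main Results

Section 2 fixes the notation. Section 3 defines the class of priors and studies the constant $\kappa$. Section 4 contains the main result, Theorem 4, together with an upper bound for arbitrarily unbalanced samples. Section 5 computes the gain in Bayes risk due to borrowing and relates it to $\kappa$. Section 6 verifies the assumptions for the hPY and related priors. All proofs are in the Supplementary Material.

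## 2 Preliminaries on Kernels and Species Sampling Models

In this section, we recall the kernel correlation and describe the models under study.

Let $k$ be a bounded, measurable, positive-definite kernel on a Polish space $\mathbb X$. We assume that its reproducing kernel Hilbert space is separable, which covers continuous and set-wise kernels. Put $\mu_k(P)=\int k(x,\cdot)\,\mathrm dP(x)$ and
$$
v_k(P)=\int\|k(x,\cdot)-\mu_k(P)\|^2\,\mathrm dP(x).
$$
For Hilbert-valued variables, $\mathrm{Cov}(U,V)=\mathbb E\langle U-\mathbb EU,V-\mathbb EV\rangle$. The kernel covariance is $\mathrm{Cov}_k(\tilde P_1,\tilde P_2)=\mathrm{Cov}(\mu_k(\tilde P_1),\mu_k(\tilde P_2))$, and it defines $\mathrm{Var}_k$ and $\mathrm{Corr}_k$ in the usual way. Data are non-degenerate if their empirical measures satisfy $\liminf v_k(\hat P_i)>0$ for $i=1,2$.

We work with proper multivariate species sampling priors (Franzolini et al., 2025),
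$$
\tilde P_i=\sum_{h\ge1}w_{i,h}\,\delta_{\theta_h},\qquad \theta_h\overset{\text{i.i.d.}}{\sim}P_0 . \tag{4}
$$
Here $P_0$ is atomless, and $w=(w_1,w_2)$ is a pair of random probability sequences independent of the atoms. We assume that $v_k(P_0)>0$ and that each $w_i$ has infinitely many positive entries. Then $v_k(\tilde P_i)>0$ a.s.

Let $N_{i,h}$ be the number of observations equal to $\theta_h$ in group $i$, and put $N_h=(N_{1,h},N_{2,h})$. For $j=(a,b)\neq0$, write $|j|=a+b$ and
$$
M_j=\#\{h:N_h=j\},\qquad K_n=\sum_{j\ne0}M_j .
$$
We call $(M_j)$ the table of frequencies of frequencies. Probabilities and expectations refer to the joint law (1). Unless stated otherwise, limits are taken as $n\to\infty$ with $n_i/n\to\lambda_i\in(0,1)$.

## 3 Power-Law and Smooth Priors

In this section, we state our two assumptions. The first is bivariate regular variation of the weights. Put $r_h=\lambda_1w_{1,h}+\lambda_2w_{2,h}$ and, when $r_h>0$, $p_h=\lambda_1w_{1,h}/r_h$.

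**Definition 1.** The prior (4) is *power-law* with index $\alpha\in(0,1)$ if the following hold.

- **(P1)** There is $C<\infty$ such that $\mathbb E[(\#\{h:w_{i,h}>\varepsilon\})^2]\le C\varepsilon^{-2\alpha}$ for all $\varepsilon>0$ and $i=1,2$.
- **(P2)** There are a random $D\in(0,\infty)$ and a random probability $\pi$ on $[0,1]$ such that, a.s.,
$$
\Gamma(1-\alpha)\,\varepsilon^\alpha\sum_{h:\,r_h>\varepsilon}\delta_{p_h}\to D\pi\quad\text{weakly as }\varepsilon\downarrow0 .
$$

The measure $\pi$ describes how rare species are split between the groups. For $m=a+b\ge1$, define
$$
q_m=\frac{\alpha\,\Gamma(m-\alpha)}{\Gamma(1-\alpha)\,m!},\qquad f(a,b)=q_m\int\binom ma p^a(1-p)^b\,\mathrm d\pi(p). \tag{5}
$$
The $q_m$ sum to one, and hence so do the $f(j)$ with $j\ne0$.

**Lemma 1.** *For a power-law prior, $K_n/n^\alpha\to D$ and $M_j/K_n\to f(j)$ in probability, for every $j\ne0$.*

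The Good–Turing adjusted counts of a species with counts $j=(a,b)\ne0$ are
$$
\omega_1(j)=\frac{(a+1)f(a+1,b)}{f(a,b)},\qquad \omega_2(j)=\frac{(b+1)f(a,b+1)}{f(a,b)}.
$$
Here and in (3) we use the convention $0/0=0$.

Given $\pi$, let $p\sim\pi$ and $Z_m\mid p\sim\mathrm{Bin}(m,p)$. Put $A=\mathbb E_\pi[p(1-p)]$ and $e_m=\mathbb E_\pi[\mathrm{Var}_\pi(p\mid Z_m)]$. By (5), $A>0$ exactly when a positive limiting fraction of the observed species appears in both groups.

**Proposition 2.** *Every term of the outer series in (3) is nonnegative, and*
$$
\kappa=\alpha(1-\alpha)A+\sum_{m\ge1}q_m(m-\alpha)\{A-(m-\alpha)e_m\}\ \ge\ 2\alpha(1-\alpha)A .
$$
*Moreover, $\kappa=0$ if and only if $A=0$.*

A power law alone does not make the dependence vanish, since $\tilde P_1=\tilde P_2$ could be a single Pitman–Yor process. In that case $\pi=\delta_{\lambda_1}$ and $\kappa=\infty$. Our second assumption lets each weight vary within its own group.

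For a function $F$ of a weight sequence, let $\partial_hF$ be its derivative at $t=0$ along the path that multiplies the $h$-th weight by $e^t$ and then renormalizes. Thus $\partial_hw_{i,g}=w_{i,g}(\mathbf 1\{g=h\}-w_{i,h})$.

**Definition 2.** The prior (4) is *smooth* with index $\alpha$ if there is a random element $\eta$, with $(\eta,w)$ independent of the atoms, such that the following hold.

- **(S1)** The sequences $w_1$ and $w_2$ are independent given $\eta$.
- **(S2)** There are integrable functions $\zeta_{i,h}$ of $(\eta,w_i)$ such that $\mathbb E[\partial_hF(w_i)+\zeta_{i,h}F(w_i)\mid\eta]=0$ for every monomial $F$.
- **(S3)** There is $C<\infty$ such that $\mathbb E\sum_h\zeta_{i,h}^2\mathbf 1\{w_{i,h}>\varepsilon\}\le C\varepsilon^{-\alpha}$ for all $\varepsilon>0$ and $i=1,2$.

In a hierarchical model, $\eta$ collects the top-level weights and $\zeta_{i,h}$ is the prior score of a log-weight. Condition (S3) says that the Fisher information per species is bounded on average.

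## 4 The Good–Turing Law

In this section, we give the asymptotic behaviour of the posterior kernel correlation. We begin with a bound that needs no relation between the two sample sizes.

**Proposition 3.** *Let the prior be smooth and satisfy (P1), with index $\alpha$. Then, for all $n_1,n_2\ge1$,*
$$
\mathbb E\big|\mathrm{Cov}_k(\tilde P_1,\tilde P_2\mid\boldsymbol X)\big|\le C(n_1n_2)^{\alpha/2-1}.
$$
*As $\min(n_1,n_2)\to\infty$, we have $n_i\mathrm{Var}_k(\tilde P_i\mid\boldsymbol X)\to v_k(\tilde P_i)$ in $L^1$. Hence the posterior kernel correlation is $O_{\mathbb P}((n_1n_2)^{(\alpha-1)/2})$.*

Setting $\alpha=0$ formally gives the parametric rate. Our main theorem gives the exact constant for comparable sample sizes, and shows that the bound is attained whenever $A>0$.

**Theorem 4.** *Let the prior be power-law and smooth with index $\alpha$. Then $\mathbb E[D\kappa]<\infty$ and*
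$$
\frac{n_1n_2}{n^\alpha}\,\mathrm{Cov}_k(\tilde P_1,\tilde P_2\mid\boldsymbol X)\to D\,\kappa\,v_k(P_0)\qquad\text{in }L^1 .
$$
*Consequently, in probability,*
$$
\frac{\sqrt{n_1n_2}}{K_n}\,\mathrm{Corr}_k(\tilde P_1,\tilde P_2\mid\boldsymbol X)\to\kappa\,\frac{v_k(P_0)}{\sqrt{v_k(\tilde P_1)\,v_k(\tilde P_2)}} .
$$
*The limit is a.s. finite, and it is strictly positive exactly on the event $\{A>0\}$.*

Once $(\tilde P_1,\tilde P_2)$ is realized, the limit retains nothing of the prior except $P_0$. The covariance never forgets this base measure, whereas the variances do. Thus the kernel correlation, which is free of $k$ a priori, depends on $k$ a posteriori through the displayed ratio alone.

**Remark 1.** On $\{A>0\}$ all the $f(j)$ are positive. Replace $f(j)$ by $M_j/K_n$ and stop the series (3) at $m=L$. By Lemma 1, the result converges in probability to $\kappa$ as $n\to\infty$ and then $L\to\infty$. Since $v_k(\hat P_i)\to v_k(\tilde P_i)$, the leading term of the posterior correlation can be computed from the data without posterior simulation.

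## 5 Borrowing of Information

In this section, we relate posterior dependence to statistical gain. The Bayes risk for estimating $\tilde P_1$ under the squared kernel distance is
$$
R(n_1,n_2)=\mathbb E[\mathrm{Var}_k(\tilde P_1\mid\boldsymbol X)].
$$
The difference $R(n_1,0)-R(n_1,n_2)$ is the value of the second sample to the first group.

Without the second sample, the adjusted count of a species seen $a\ge1$ times is $a-\alpha$. This suggests the quantity
$$
\gamma=\sum_{(a,b)\ne0}f(a,b)\{\omega_1(a,b)-(a-\alpha)^+\}^2 .
$$

**Theorem 5.** *For every power-law prior,*
$$
\liminf\ \frac{n_1^2}{n^\alpha}\{R(n_1,0)-R(n_1,n_2)\}\ \ge\ v_k(P_0)\,\mathbb E[D\gamma]. \tag{6}
$$
*If the prior is also smooth, the limit exists and equals the right-hand side. Furthermore,*
$$
\kappa=\gamma+\alpha^2\int(p^\alpha-p)\,\mathrm d\pi(p), \tag{7}
$$
*and $\gamma>0$ if and only if $A>0$.*

Consider a smooth power-law prior with $\mathbb P(A>0)>0$. By Proposition 3 and Theorem 5, the second sample reduces the risk by a fraction of order $n^{\alpha-1}$, which is the order of the posterior correlation. By (7), $\gamma\le\kappa$, so the constant for the gain is bounded by the constant for the covariance. Inequality (6) needs no hierarchical structure. Among priors with a given index and a given law of $(D,\pi)$, none borrows less than a smooth one.

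## 6 Hierarchical Pitman–Yor Process and Related Priors

In this section, we verify the assumptions through a construction shared by many dependent priors.

Under a reference law $\mathbb P^\circ$, let $x=(x_h)$ be the ranked points of a Poisson process on $(0,\infty)$ with intensity $\alpha u^{-1-\alpha}\mathrm du$. Independently, let $S_{i,h}$ be i.i.d. copies of a positive variable $S$. Set
$$
T_i=\sum_hx_hS_{i,h},\qquad w_{i,h}=x_hS_{i,h}/T_i .
$$

**Proposition 6.** *Assume the following.*

- *$\mathbb E^\circ S^{\alpha'}<\infty$ for some $\alpha'>\alpha$.*
- *$\log S$ has an absolutely continuous density $g$, and $(g'/g)(\log S)$ has moments of all orders under $\mathbb P^\circ$.*
- *The law of $(x,(S_{i,h}))$ has a density $\Psi(x)\prod_{i=1}^2T_i^{-c}e^{-\tau(x)T_i}$ with respect to $\mathbb P^\circ$. This density lies in $L^{1+\delta}(\mathbb P^\circ)$ for some $\delta>0$, and $\mathbb E[(\tau(x)T_i)^2]<\infty$.*

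*Then the prior is power-law and smooth with index $\alpha$, and $A>0$ a.s. With $t_i=\lambda_i/T_i$ held fixed, and $S_1,S_2$ independent copies of $S$,*
$$
D\pi(\cdot)=\Gamma(1-\alpha)\,\mathbb E_{S_1,S_2}\Big[(t_1S_1+t_2S_2)^\alpha\,\mathbf 1\Big\{\frac{t_1S_1}{t_1S_1+t_2S_2}\in\cdot\Big\}\Big]. \tag{8}
$$

**Corollary 7.** *The following priors are power-law and smooth, with $A>0$ a.s.*

1. *The hPY (2), for all admissible parameters, with $\alpha=\sigma\sigma_0$.*
2. *The priors obtained by replacing either or both levels of (2) by a normalized generalized gamma process with the same discount, again with $\alpha=\sigma\sigma_0$.*
3. *Normalized compound random measures (Griffin and Leisen, 2017) with independent, identically distributed gamma scores and a stable or generalized gamma directing measure of index $\alpha$.*

*For each of them, $n^{1-\alpha}\mathrm{Corr}_k(\tilde P_1,\tilde P_2\mid\boldsymbol X)$ converges in probability to an a.s. positive and finite limit.*

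Every rate $n^{-s}$ with $s\in(0,1)$ therefore occurs within the hPY family. The hierarchical normalized inverse Gaussian process, for which $\sigma=\sigma_0=1/2$, has rate $n^{-3/4}$.

## 7 Discussion

For smooth power-law priors that share rare species, the posterior covariance is of order $1/(n_1n_2)$ per observed species. As new species keep arriving at a polynomial rate, dependence and borrowing both decay polynomially more slowly than in a parametric model. Their constants are explicit functionals of one observable table.

The results have three limitations. First, they hold in probability under the model, whereas the hDP bound of Catalano et al. (2025) holds along every non-degenerate data sequence. Example 1 shows that no vanishing bound of that kind exists for the hPY, but fixed true distributions remain to be studied. Second, the exact constants require comparable sample sizes and a non-random index $\alpha$. Third, the species are observed directly. In mixture models they are latent, and our argument does not give the rate there.

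---

# Supplementary Material

*Organization.* Section SM1 treats Example 1. Section SM2 handles the rare species by symmetry and the frequent species by integration by parts. Section SM3 proves the statements of the main text. Constants $C$ may change from line to line and never depend on the sample sizes.

## SM1 Examples

**Example 1.** We use the posterior representation of the hPY in Camerlenghi et al. (2019). Without ties, each observation has its own table and its own dish. Writing $y_1,\dots,y_n$ for the pooled data, the posterior of $\tilde P_0$ is then the law of $\sum_{l=1}^nV_l\delta_{y_l}+V_0P'$, where
$$
(V_1,\dots,V_n,V_0)\sim\mathrm{Dir}(1-\sigma_0,\dots,1-\sigma_0,\,c_0+n\sigma_0)
$$
and, independently, $P'\sim\mathrm{PY}(\sigma_0,c_0+n\sigma_0,P_0)$. Given $\tilde P_0$ and the data, the $\tilde P_i$ are independent and of the same form, with their own data and parameters $(\sigma,c,n_i,\tilde P_0)$.

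A $\mathrm{PY}(\sigma,c,P)$ process has kernel variance $(1-\sigma)v_k(P)/(1+c)$. Together with the Dirichlet covariance formula, this shows that all three posterior kernel variances are $O(1/n)$. Conditioning on $\tilde P_0$ gives
$$
\mathrm{Cov}_k(\tilde P_1,\tilde P_2\mid\boldsymbol X)=\frac{(c+\sigma n_1)(c+\sigma n_2)}{(c+n_1)(c+n_2)}\,\mathrm{Var}_k(\tilde P_0\mid\boldsymbol X).
$$
Conditioning on the Dirichlet vector gives
$$
\mathrm{Var}_k(\tilde P_0\mid\boldsymbol X)\ge\frac{(1-\sigma_0)\{n_1v_k(\hat P_1)+n_2v_k(\hat P_2)\}}{(c_0+n)(c_0+n+1)}.
$$
By non-degeneracy, the covariance is eventually at least a positive multiple of $1/n$. This proves the claim.

## SM2 Rare and Frequent Species

Write
$$
v=v_k(P_0),\qquad \varphi_h=k(\theta_h,\cdot)-\mu_k(P_0),\qquad W_{i,h}=n_iw_{i,h},\qquad W_h=W_{1,h}+W_{2,h}.
$$
When smoothness is not assumed, take $\eta$ constant. The $\varphi_h$ are i.i.d., bounded, centred and independent of $(\eta,w,N)$. Hence, for absolutely summable coefficients $z_h$ that are functions of $(\eta,w,N)$,
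$$
\mathbb E\Big\|\sum_hz_h\varphi_h\Big\|^2=v\,\mathbb E\sum_hz_h^2 . \tag{SM1}
$$

Since $\min(1,y)=\int_0^1\mathbf 1\{y>u\}\,\mathrm du$ and $\alpha<1$, conditions (P1) and (S3) give respectively, for all $s>0$,
$$
\Big\|\sum_h\min(1,sw_{i,h})\Big\|_{L^2}\le Cs^\alpha,\qquad \mathbb E\sum_h\zeta_{i,h}^2\min(1,sw_{i,h})\le Cs^\alpha. \tag{SM2}
$$
Given $(\eta,w)$, the counts $N_{1,h}$ and $N_{2,h}$ are independent binomials, and $\mathbb E[e^{-|N_h|}\mid w]\le e^{-W_h/2}$. By Markov's inequality, for $L>0$ and $u\ge1$,
$$
\mathbb P(N_{i,h}\ge L\mid\eta,w)\le\min(1,W_{i,h}/L),\qquad W_h^u\,\mathbb P(|N_h|\le m\mid w)\le C_{u,m}\min(1,W_h). \tag{SM3}
$$
The second bound also holds with $(W_{i,h},N_{i,h})$ in place of $(W_h,|N_h|)$. The first bound and (SM2) give
$$
\mathbb E\,\#\{h:|N_h|>L\}\le C(n/L)^\alpha . \tag{SM4}
$$

Let $I_j=\{h:N_h=j\}$. Let $\mathcal E$ be the $\sigma$-field generated by $(\hat P_1,\hat P_2)$, or equivalently by the unordered sets $\{\theta_h:h\in I_j\}$, $j\neq0$. Given $(\eta,w,\theta,N)$, each sample is a uniformly random ordering of its values. For functions of these variables, conditioning on $\boldsymbol X$ is therefore the same as conditioning on $\mathcal E$. We use two larger $\sigma$-fields:
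$$
\mathcal H=\mathcal E\vee\sigma(w,N),\qquad \mathcal G=\sigma(\eta,\theta,N).
$$

The infinite samples determine $(\tilde P_1,\tilde P_2)$. By martingale convergence, every integrable function $Z$ of this pair satisfies
$$
\mathbb E[Z\mid\boldsymbol X]\to Z\quad\text{in }L^1\text{ as }\min(n_1,n_2)\to\infty. \tag{SM5}
$$
This applies to functions of $(D,\pi)$, since the sum in (P2) does not depend on the labelling of the atoms.

### Rare species

In this subsection we assume only that the prior is power-law.

**Lemma SM1.** *Let $a,b,u,u'$ be nonnegative integers, not all zero. Then*
$$
Y_n:=n^{-\alpha}\sum_{h\in I_{(a,b)}}W_{1,h}^uW_{2,h}^{u'}\ \to\ D\,\frac{(a+u)!\,(b+u')!}{a!\,b!}\,f(a+u,b+u')
$$
*in $L^1$, and $Y_n$ is bounded in $L^2$.*

*Proof.* We can write $\mathbb E[Y_n\mid w]=n^{-\alpha}\sum_hg_n(nr_h,p_h)$, where $0\le g_n(r,p)\le C\min(1,r)$ by (SM3). The Poisson limit of the binomial law gives
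$$
g_n(r,p)\to\frac{(rp)^{a+u}\{r(1-p)\}^{b+u'}e^{-r}}{a!\,b!}
$$
uniformly on compact subsets of $(0,\infty)\times[0,1]$. By (P2), a.s. and vaguely on this space,
$$
n^{-\alpha}\sum_h\delta_{(nr_h,p_h)}\to\frac{D\,\alpha\, r^{-1-\alpha}}{\Gamma(1-\alpha)}\,\mathrm dr\,\mathrm d\pi(p).
$$
Also $D^*=\sup_\varepsilon\varepsilon^\alpha\#\{h:r_h>\varepsilon\}$ is a.s. finite. The terms with $nr_h\notin[\delta,1/\delta]$ thus contribute at most $CD^*(\delta^{1-\alpha}+\delta^\alpha)$. Letting $\delta\downarrow0$ and evaluating the gamma integral shows that $\mathbb E[Y_n\mid w]$ converges a.s. to the stated limit. It is bounded in $L^2$ by (SM2).

Given $w$, the variable $Y_n$ is a function of the $n$ independent species labels of the observations. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds its conditional variance by $\sum_l\mathbb E[(Y_n-Y_n^{(l)})^2\mid w]$, for any $Y_n^{(l)}$ that does not depend on the $l$-th label.

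Define $Y_n^{(l)}$ by removing that observation from the counts, leaving the $W_{i,h}$ unchanged. If its label is $h$, then $|Y_n-Y_n^{(l)}|\le n^{-\alpha}W_h^{u+u'}\mathbf 1\{|N_h|\le a+b+1\}$. By (SM3),
$$
\mathrm{Var}(Y_n\mid w)\le n^{-2\alpha}\sum_hW_h^{2(u+u')}\,\mathbb E\big[|N_h|\mathbf 1\{|N_h|\le a+b+1\}\mid w\big]\le Cn^{-2\alpha}\sum_h\min(1,W_h).
$$
The expectation of this bound is $O(n^{-\alpha})$. So $Y_n$ converges in probability and is bounded in $L^2$, which implies convergence in $L^1$. ∎

For $j\ne0$, let $\bar W_{i,j}$ be the average of $W_{i,h}$ over $h\in I_j$, taken to be zero if $I_j$ is empty. Put $\hat\omega_{i,j}=\mathbb E[\bar W_{i,j}\mid\mathcal E]$. Given $(w,N)$, the sets generating $\mathcal E$ are independent samples from $P_0$ of sizes $M_j$. Hence $(w,N)$ and $\mathcal E$ are conditionally independent given the table $(M_j)$, and $\hat\omega_{i,j}$ is a function of that table.

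**Lemma SM2.** *For $j\ne0$ and $i=1,2$,*
$$
\mathbb E[M_j(\bar W_{i,j}-\hat\omega_{i,j})^2]=o(n^\alpha),\qquad \mathbb E[M_j(\hat\omega_{i,j}-\omega_i(j))^2]=o(n^\alpha).
$$

*Proof.* Take $i=1$ and $j=(a,b)$. By (5), $0\le\omega_1(j)\le|j|$. Define the truncated Good–Turing ratio
$$
G_j=\min\{|j|,\ (a+1)M_{(a+1,b)}/M_j\},
$$
with $G_j=0$ if $M_j=0$. Consider the two variables
$$
n^{-\alpha}M_j(\bar W_{1,j}-\omega_1(j))^2\qquad\text{and}\qquad n^{-\alpha}M_j(G_j-\omega_1(j))^2.
$$
On $\{f(j)>0\}$, both tend to zero in probability by Lemma SM1. Both are dominated by $2n^{-\alpha}(\sum_{h\in I_j}W_{1,h}^2+|j|^2M_j)$, which is bounded in $L^2$. On $\{f(j)=0\}$ we also have $f(a+2,b)=0$, so the dominating variable tends to zero in probability there. Both variables therefore tend to zero in $L^1$.

Since $M_j$ and $G_j$ are $\mathcal E$-measurable, optimality of conditional expectation gives
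$$
\mathbb E[M_j(\bar W_{1,j}-\hat\omega_{1,j})^2]\le\mathbb E[M_j(\bar W_{1,j}-G_j)^2]=o(n^\alpha).
$$
The second claim follows from the triangle inequality. ∎

**Remark SM1.** Both proofs apply to the first sample alone, with classes $\{h:N_{1,h}=a\}$ of size $M_{a\cdot}=\sum_bM_{(a,b)}$, for $a\ge1$. The limit of $g_n$ becomes $(rp)^{a+u}e^{-rp}/a!$, and $f$ is replaced by
$$
f(a,\cdot)=\sum_{b\ge0}f(a,b)=q_a\int p^\alpha\,\mathrm d\pi(p).
$$
Let $\hat\omega_a$ be the conditional mean of the class average of $W_{1,h}$, given the first sample. Since $(a+1)q_{a+1}=(a-\alpha)q_a$, we obtain
$$
\mathbb E[M_{a\cdot}\{\hat\omega_a-(a-\alpha)\}^2]=o(n^\alpha). \tag{SM6}
$$

For $L\in\mathbb N\cup\{\infty\}$, put
$$
U_i^L=\sum_{h:\,|N_h|\le L}W_{i,h}\varphi_h .
$$
This sum includes the unobserved species, and $U_i^\infty=n_i\{\mu_k(\tilde P_i)-\mu_k(P_0)\}$. Let $\kappa_L$ be the sum of the terms with $m\le L$ in (3).

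**Lemma SM3.** *For finite $L$, $\ n^{-\alpha}\mathrm{Cov}(U_1^L,U_2^L\mid\mathcal E)\to vD\kappa_L$ in $L^1$.*

*Proof.* Given $\mathcal H$, the observed values in each class $j\ne0$ are assigned to the labels in $I_j$ by a uniform bijection. These bijections are independent. The unobserved atoms are i.i.d. from $P_0$, independently of the bijections. The sums $\Phi_j=\sum_{h\in I_j}\varphi_h$ are $\mathcal E$-measurable, so for every $L\le\infty$,
$$
\mathbb E[U_i^L\mid\mathcal H]=\sum_{1\le|j|\le L}\bar W_{i,j}\Phi_j,\qquad \mathbb E[U_i^L\mid\mathcal E]=\sum_{1\le|j|\le L}\hat\omega_{i,j}\Phi_j. \tag{SM7}
$$
For finite $L$, (SM1) and Lemma SM2 show that the difference of these two vectors has mean squared norm $o(n^\alpha)$. By the law of total covariance and the Cauchy–Schwarz inequality, it remains to study $\mathbb E[\mathrm{Cov}(U_1^L,U_2^L\mid\mathcal H)\mid\mathcal E]$.

Let $s_j^2=(M_j-1)^{-1}\sum_{h\in I_j}\|\varphi_h-\Phi_j/M_j\|^2$ if $M_j\ge2$, and $s_j^2=0$ otherwise. For $h,g\in I_j$, sampling without replacement gives $\mathrm{Cov}(\varphi_h,\varphi_g\mid\mathcal H)=s_j^2(\mathbf 1\{h=g\}-1/M_j)$. Therefore
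$$
\mathrm{Cov}(U_1^L,U_2^L\mid\mathcal H)=v\sum_{h\in I_0}W_{1,h}W_{2,h}+\sum_{1\le|j|\le L}s_j^2\Big(\sum_{h\in I_j}W_{1,h}W_{2,h}-M_j\bar W_{1,j}\bar W_{2,j}\Big).
$$

Divide by $n^\alpha$ and apply Lemma SM1. The first term tends to $vDf(1,1)$. On $\{f(j)>0\}$ we have $M_j\to\infty$ in probability, so $s_j^2\to v$. The term indexed by $j=(a,b)$ then tends in probability to
$$
vD\{(a+1)(b+1)f(a+1,b+1)-f(j)\omega_1(j)\omega_2(j)\}.
$$
Its absolute value is always at most $Cn^{-\alpha}\sum_{h\in I_j}(W_{1,h}^2+W_{2,h}^2)$. This gives the same limit, namely zero, on $\{f(j)=0\}$, and it gives boundedness in $L^2$.

Hence $n^{-\alpha}\mathrm{Cov}(U_1^L,U_2^L\mid\mathcal H)\to vD\kappa_L$ in $L^1$. Conditional expectation is a contraction in $L^1$, so (SM5) completes the proof. ∎

### Frequent species

In this subsection we assume smoothness and (P1). The sample sizes are arbitrary.

By (S1) and Bayes' formula, $w_1$ and $w_2$ are independent given $\mathcal G$. The conditional law of $w_i$ is its law given $\eta$, reweighted by the monomial $\ell_i=\prod_hw_{i,h}^{N_{i,h}}$. We have $\partial_h\ell_i=(N_{i,h}-W_{i,h})\ell_i$. Applying (S2) to $F\ell_i$, for each possible value of the counts, gives
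$$
\mathbb E[(W_{i,h}-N_{i,h})F(w_i)\mid\mathcal G]=\mathbb E[\zeta_{i,h}F(w_i)+\partial_hF(w_i)\mid\mathcal G] \tag{SM8}
$$
for every monomial $F$. Taking $F=1$ yields two expressions for the shrinkage of species $h$:
$$
\beta_{i,h}:=\mathbb E[W_{i,h}-N_{i,h}\mid\mathcal G]=\mathbb E[\zeta_{i,h}\mid\mathcal G].
$$

Put $B_i^L=\sum_{h:|N_h|\le L}\beta_{i,h}\varphi_h$. The vectors $U_1^L$ and $U_2^L$ are independent given $\mathcal G$, and $\mathbb E[U_i^L\mid\mathcal G]-B_i^L$ is $\mathcal E$-measurable. Hence, for every $L\le\infty$,
$$
\mathrm{Cov}(U_1^L,U_2^L\mid\mathcal E)=\mathrm{Cov}(B_1^L,B_2^L\mid\mathcal E). \tag{SM9}
$$

**Lemma SM4.** *There are constants $\epsilon_L\to0$ such that, for all sample sizes,*
$$
\mathbb E\sum_h\beta_{i,h}^2\le Cn_i^\alpha,\qquad \mathbb E\sum_h\beta_{i,h}^2\mathbf 1\{|N_h|>L\}\le\epsilon_Ln^\alpha .
$$

*Proof.* Take $i=1$. The counts are $\mathcal G$-measurable. Jensen's inequality for the second expression of $\beta_{1,h}$, followed by (SM3) and (SM2), gives for $J\ge1$
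$$
\mathbb E\sum_h\beta_{1,h}^2\mathbf 1\{N_{1,h}\ge J\}\le\mathbb E\sum_h\zeta_{1,h}^2\mathbf 1\{N_{1,h}\ge J\}\le C(n_1/J)^\alpha. \tag{SM10}
$$
The first expression gives in the same way
$$
\mathbb E\sum_h\beta_{1,h}^2\mathbf 1\{N_{1,h}=0\}\le\mathbb E\sum_hW_{1,h}^2\mathbf 1\{N_{1,h}=0\}\le Cn_1^\alpha. \tag{SM11}
$$
With $J=1$, these prove the first bound.

Now let $L>2J$. If $|N_h|>L$ and $N_{1,h}<J$, then $N_{2,h}>L/2$. By (SM3), $\mathbb E[(W_{1,h}-N_{1,h})^2\mathbf 1\{N_{1,h}<J\}\mid w]\le C_J$. The two counts are independent given $w$, so Jensen's inequality gives
$$
\mathbb E\sum_h\beta_{1,h}^2\mathbf 1\{N_{1,h}<J,\ N_{2,h}>L/2\}\le C_J\,\mathbb E\,\#\{h:N_{2,h}>L/2\}\le C_J'(n/L)^\alpha .
$$
The second sum in the lemma is thus at most $(CJ^{-\alpha}+C_J'L^{-\alpha})n^\alpha$. Choose first $J$ and then $L$ large. ∎

## SM3 Proofs of the Statements

### Proof of Lemma 1

Lemma SM1 with $u=u'=0$ gives $M_j/n^\alpha\to Df(j)$. Sum over $1\le|j|\le L$, bound the remaining species by (SM4), and let $L\to\infty$. Since $\sum_{j\ne0}f(j)=1$, we obtain $K_n/n^\alpha\to D$. The second claim follows because $D>0$. ∎

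### Proof of Proposition 2

The term $m=0$ in (3) is $f(1,1)=\alpha(1-\alpha)A$. For $m\ge1$, put $\hat p=\mathbb E_\pi[p\mid Z_m]$. By (5), on $\{Z_m=a\}$ and with $b=m-a$,
$$
\omega_1(a,b)=(m-\alpha)\hat p,\qquad \omega_2(a,b)=(m-\alpha)(1-\hat p).
$$
Since $\mathbb E_\pi[\hat p(1-\hat p)]=A+e_m$, we have
$$
\sum_{|j|=m}f(j)\omega_1(j)\omega_2(j)=q_m(m-\alpha)^2(A+e_m).
$$
The binomial theorem gives
$$
\sum_{a+b=m}(a+1)(b+1)f(a+1,b+1)=q_m(m-\alpha)(m+1-\alpha)A .
$$
The $m$-th term of (3) is the difference of these two sums, namely
$$
d_m=q_m(m-\alpha)\{A-(m-\alpha)e_m\}.
$$
Comparison with the estimator $Z_m/m$ gives $e_m\le A/m$. Hence
$$
d_m\ge q_m\,\alpha(1-\alpha/m)A\ge q_m\,\alpha(1-\alpha)A,
$$
and summing over $m$ proves the lower bound. If $A=0$, then every $e_m$ vanishes and $\kappa=0$. ∎

### Proof of Proposition 3

By (SM1) and Lemma SM4, $\mathbb E\|B_i^\infty\|^2\le Cn_i^\alpha$. The covariance bound follows from (SM9) with $L=\infty$ and the Cauchy–Schwarz inequality.

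For the variance, put
$$
Y=\sum_g(W_{i,g}-N_{i,g})\varphi_g=n_i\{\mu_k(\tilde P_i)-\mu_k(\hat P_i)\}.
$$
Then $\mathbb E\|Y\|^2=n_i\mathbb E[v_k(\tilde P_i)]\le Cn_i$, and
$$
n_i^2\,\mathrm{Var}_k(\tilde P_i\mid\boldsymbol X)=\mathbb E[\|Y\|^2\mid\mathcal E]-\|\mathbb E[B_i^\infty\mid\mathcal E]\|^2 .
$$
The last term is $O(n_i^\alpha)$ in $L^1$.

By linearity, (SM8) holds for $F=W_{i,g}-N_{i,g}$. Multiply this identity by $\langle\varphi_h,\varphi_g\rangle$. Then sum over all $g$ and over the finitely many $h$ with $N_{i,h}\ge1$. With $\bar\varphi=\sum_gw_{i,g}\varphi_g$, we obtain
$$
\mathbb E[\|Y\|^2\mid\mathcal G]=\mathbb E\Big[\langle Y',Y\rangle+n_i\sum_{h:\,N_{i,h}\ge1}w_{i,h}\langle\varphi_h,\varphi_h-\bar\varphi\rangle\ \Big|\ \mathcal G\Big],
$$
where
$$
Y'=\sum_{h:\,N_{i,h}\ge1}\zeta_{i,h}\varphi_h+\sum_{h:\,N_{i,h}=0}W_{i,h}\varphi_h .
$$
By (SM1), (SM10) and (SM11), $\mathbb E\|Y'\|^2\le Cn_i^\alpha$. Thus $\mathbb E|\langle Y',Y\rangle|\le Cn_i^{(1+\alpha)/2}$.

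Extended to all $h$, the second term inside the conditional expectation equals $n_iv_k(\tilde P_i)$. The added terms are bounded by $C\sum_hW_{i,h}\mathbf 1\{N_{i,h}=0\}$, which has mean $O(n_i^\alpha)$ by (SM3) and (SM2). Consequently,
$$
\mathbb E\big|n_i\mathrm{Var}_k(\tilde P_i\mid\boldsymbol X)-\mathbb E[v_k(\tilde P_i)\mid\boldsymbol X]\big|\le Cn_i^{(\alpha-1)/2},
$$
and (SM5) gives the limit. The bound on the correlation follows because $v_k(\tilde P_i)>0$ a.s. ∎

### Proof of Theorem 4

By (SM1) and Lemma SM4,
$$
\mathbb E\|B_i^L\|^2\le Cn^\alpha\quad\text{for all }L\le\infty,\qquad \mathbb E\|B_i^\infty-B_i^L\|^2\le v\,\epsilon_Ln^\alpha .
$$
Apply (SM9) at $L$ and at $\infty$. Bilinearity and the Cauchy–Schwarz inequality give
$$
\mathbb E\big|n_1n_2\,\mathrm{Cov}_k(\tilde P_1,\tilde P_2\mid\boldsymbol X)-\mathrm{Cov}(U_1^L,U_2^L\mid\mathcal E)\big|\le C\sqrt{\epsilon_L}\,n^\alpha . \tag{SM12}
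$$
They also give $\mathbb E|\mathrm{Cov}(U_1^L,U_2^L\mid\mathcal E)|\le Cn^\alpha$, with $C$ independent of $L$.

Lemma SM3 now implies $\sup_L\mathbb E[D\kappa_L]<\infty$. By Proposition 2, $0\le\kappa_L\uparrow\kappa$. Monotone convergence shows that $D\kappa$ is integrable and that $D\kappa_L\to D\kappa$ in $L^1$.

Divide (SM12) by $n^\alpha$. Let $n\to\infty$ using Lemma SM3, and then let $L\to\infty$. This proves the limit for the covariance. The limit for the correlation follows from Proposition 3 and Lemma 1, and its sign from Proposition 2. ∎

### Proof of Theorem 5

*Step 1: the lower bound.* The difference of the two risks is the mean squared distance between the two posterior means. Use (SM7) with $L=\infty$, its one-sample version, and (SM1). With $\hat\omega_0=0$, this gives
$$
n_1^2\{R(n_1,0)-R(n_1,n_2)\}=v\sum_{j=(a,b)\ne0}\mathbb E[M_j(\hat\omega_{1,j}-\hat\omega_a)^2]. \tag{SM13}
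$$
We have $M_j\le M_{a\cdot}$ for $a\ge1$, and $\omega_1(j)$ is bounded. Lemmas SM1 and SM2 and (SM6) therefore give, for each $j$,
$$
n^{-\alpha}\,\mathbb E[M_j(\hat\omega_{1,j}-\hat\omega_a)^2]\to\mathbb E\big[Df(j)\{\omega_1(j)-(a-\alpha)^+\}^2\big].
$$
Fatou's lemma for series proves (6).

*Step 2: equality for smooth priors.* It suffices to show that the terms with $|j|>L$ in (SM13) contribute an arbitrarily small multiple of $n^\alpha$ when $L$ is large. We use
$$
(\hat\omega_{1,j}-\hat\omega_a)^2\le2(\hat\omega_{1,j}-a)^2+2(\hat\omega_a-a)^2 .
$$
For a nonempty class, $\hat\omega_{1,j}-a$ is a conditional mean of the class average of the $\beta_{1,h}$. The same holds for $\hat\omega_a-a$ when $a\ge1$. Jensen's inequality, Lemma SM4 and (SM10) give
$$
\sum_{|j|>L}\mathbb E[M_j(\hat\omega_{1,j}-a)^2]\le\epsilon_Ln^\alpha,\qquad \sum_{a\ge J}\mathbb E[M_{a\cdot}(\hat\omega_a-a)^2]\le C(n/J)^\alpha .
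$$
For the remaining terms, (SM6) and (SM4) give
$$
\sum_{|j|>L,\ a<J}\mathbb E[M_j(\hat\omega_a-a)^2]\le o(n^\alpha)+C(n/L)^\alpha .
$$
Let $n\to\infty$, and then $L,J\to\infty$.

*Step 3: the identity.* We keep the notation of the proof of Proposition 2. The variable $(m-\alpha)p-Z_m$ has second moment $mA+\alpha^2\mathbb E_\pi p^2$. Its conditional mean given $Z_m=a$ is $\omega_1(a,m-a)-a$, and its mean conditional variance is $(m-\alpha)^2e_m$. Hence
$$
\sum_{|j|=m}f(j)\{\omega_1(j)-a\}^2=d_m+q_m(\alpha A+\alpha^2\mathbb E_\pi p^2).
$$
Summing over $m\ge1$ gives
$$
\sum_{j\ne0}f(j)\{\omega_1(j)-a\}^2=\kappa+\alpha^2\mathbb E_\pi p .
$$
For fixed $a\ge1$, Remark SM1 shows that $\sum_bf(a,b)\{\omega_1(a,b)-a\}=-\alpha f(a,\cdot)$. Expanding the square in each row, the left-hand side above also equals
$$
\gamma+\alpha^2\sum_{a\ge1}f(a,\cdot)=\gamma+\alpha^2\mathbb E_\pi p^\alpha .
$$
This proves (7), with both sides possibly infinite.

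If $A=0$, then $\gamma\le\kappa=0$. If $A>0$, the term $j=(0,1)$ alone gives $\gamma\ge f(1,1)^2/f(0,1)>0$. ∎

### Proof of Proposition 6

*Step 1: moments.* Fix $i$ and write $z(s)=(g'/g)(\log s)$. Under $\mathbb P^\circ$, the pairs $(x_hS_{i,h},S_{i,h})$ form a Poisson process with intensity
$$
\alpha y^{-1-\alpha}\mathrm dy\ s^\alpha\,\mathbb P^\circ(S\in\mathrm ds).
$$
The ranked first coordinates are thus proportional to $\Gamma_l^{-1/\alpha}$, where $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit Poisson process. The second coordinates are i.i.d. marks independent of these times, with law proportional to $s^\alpha\mathbb P^\circ(S\in\mathrm ds)$. By Hölder's inequality, $z$ has all moments under this law.

The $l$-th largest weight is at most $(\Gamma_1/\Gamma_l)^{1/\alpha}$. For $\varepsilon<1$, it follows that
$$
\#\{h:w_{i,h}>\varepsilon\}\le\#\{l:\Gamma_l<\Gamma_1\varepsilon^{-\alpha}\},
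$$
and the right-hand side is geometric with mean $\varepsilon^{-\alpha}$. By Minkowski's inequality conditionally on $(\Gamma_l)$, the variables
$$
\varepsilon^\alpha\sum_h\{1+z(S_{i,h})^2\}\,\mathbf 1\{w_{i,h}>\varepsilon\},\qquad\varepsilon>0, \tag{SM14}
$$
are bounded in $L^q(\mathbb P^\circ)$ for every finite $q$. By Hölder's inequality, the same holds under the actual law. This proves (P1).

*Step 2: smoothness.* Take $\eta=x$. The density factorizes over the groups given $x$, so (S1) holds.

Translating $\log S_{i,h}$ moves $w_i$ along the path that defines $\partial_h$. Given all the other coordinates, $\log S_{i,h}$ has a locally absolutely continuous density with logarithmic derivative
$$
\zeta'_{i,h}=z(S_{i,h})-w_{i,h}\{c+\tau(x)T_i\}.
$$
This variable is integrable. The conditional density therefore has an integrable derivative a.s., and so it vanishes at $\pm\infty$. A monomial $F$ and its derivative $\partial_hF$ are bounded. Integration by parts then gives (S2), with $\zeta_{i,h}=\mathbb E[\zeta'_{i,h}\mid x,w_i]$.

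Condition (S3) follows from Jensen's inequality, the bound on (SM14), and $\sum_hw_{i,h}^2\le1$.

*Step 3: regular variation.* For fixed $t\in(0,\infty)^2$, put
$$
r_h(t)=x_h(t_1S_{1,h}+t_2S_{2,h}),\qquad p_h(t)=t_1x_hS_{1,h}/r_h(t).
$$
Under $\mathbb P^\circ$, these pairs form a Poisson process with intensity $\alpha r^{-1-\alpha}\mathrm dr\,\Lambda_t(\mathrm dp)$, where $\Gamma(1-\alpha)\Lambda_t$ is the right-hand side of (8). By the strong law of large numbers, a.s. and for all rational $t$,
$$
\varepsilon^\alpha\sum_{h:\,r_h(t)>\varepsilon}\delta_{p_h(t)}\to\Lambda_t\quad\text{weakly}.
$$
Multiplying each $t_i$ by a factor in $[e^{-\rho},e^\rho]$ changes every $r_h(t)$ by a factor in the same interval, and every $p_h(t)$ by at most $\rho$. Since $\Lambda_t$ is weakly continuous in $t$, the convergence holds a.s. for all $t$ simultaneously.

Taking $t_i=\lambda_i/T_i$ gives (P2) and (8) under $\mathbb P^\circ$, and hence under any absolutely continuous law. Finally, $\pi$ is concentrated on $(0,1)$, so $A>0$. ∎

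### Proof of Corollary 7

We use two standard representations. Take a $\sigma$-stable completely random measure with total mass $T$, tilt its law, and normalize. The tilt $T^{-c}$ gives the Pitman–Yor process (Pitman and Yor, 1997). The tilt $e^{-\tau T}$, with $\tau>0$, gives the normalized generalized gamma process.

For the first two families, let $\alpha=\sigma\sigma_0$, and let $S$ be positive stable with $\mathbb E^\circ e^{-uS}=e^{-u^\sigma}$. Under $\mathbb P^\circ$, the points $x_h^\sigma$ are the jumps of a $\sigma_0$-stable measure with total mass $T_0=\sum_hx_h^\sigma$. Put $\tilde P_0=\sum_h(x_h^\sigma/T_0)\delta_{\theta_h}$.

Given $x$ and the atoms, the masses $x_hS_{i,h}/T_0^{1/\sigma}$ define two independent $\sigma$-stable measures with base measure $\tilde P_0$. Their total masses $T_i/T_0^{1/\sigma}$ are independent copies of $S$, independent of $x$. The required priors therefore have density proportional to
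$$
\psi_0(T_0)\,\psi(T_1/T_0^{1/\sigma})\,\psi(T_2/T_0^{1/\sigma}),
$$
where $\psi_0$ and $\psi$ are the appropriate polynomial or exponential tilts.

This density has the form required in Proposition 6. It lies in some $L^{1+\delta}(\mathbb P^\circ)$, because a positive stable variable has finite moments of all real orders below its index, and $c>-\sigma$, $c_0>-\sigma_0$. The same fact gives $\mathbb E^\circ S^{\alpha'}<\infty$ for $\alpha<\alpha'<\sigma$. Under a polynomial tilt $\psi$ we have $\tau(x)=0$. Under an exponential one, $\tau(x)T_i=\tau T_i/T_0^{1/\sigma}$ has all moments.

It remains to check the score of $\log S$. By Kanter (1975), $\log S$ has the law of $V-\nu\log E$, where $\nu=(1-\sigma)/\sigma$, $E$ is standard exponential, and $V$ is independent of $E$. The variable $-\nu\log E$ has a smooth density with bounded derivative and score $(E-1)/\nu$. Differentiating the convolution shows that the score of $\log S$ is $\mathbb E^\circ[(E-1)/\nu\mid\log S]$, which has all moments.

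For the third family, $S$ is gamma with some shape $\phi$, and we may take its scale to be one. The score of $\log S$ is then $\phi-S$. The density with respect to $\mathbb P^\circ$ is either constant or proportional to $\exp(-\tau\sum_hx_h)$, and so it is bounded.

Proposition 6 thus applies to all three families. The last claim follows from Theorem 4 and Lemma 1. ∎
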